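\documentclass[12pt]{amsart}

\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Narrow neural networks]{Narrow neural networks and one-way communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to a polynomial that does not depend on the dimension, how many neurons the first layer of a network needs in order to approximate a given function in $L^2$. Suppose that the variables of $f\colon\{-1,1\}^n\to[-1,1]$ are divided at random between two players, and that a message of $c$ bits from the first lets the second evaluate $f$ with error $\eps$. We show that $f$ is then within $\sqrt5\,\eps+\eta$ of a Lipschitz function of $\mathrm{poly}(c/\eta)$ periodic neurons. Conversely, $d$ neurons give a message of $O(d\log(d/\eta))$ bits. For rectified affine neurons, on the discrete or the solid hypercube, the only further obstruction is the approximate degree. This characterizes the families of functions that can be approximated in norm by a bounded number of neurons.
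\end{abstract}

\maketitle

Neural networks are dense in the usual spaces of functions on a cube \cite{cy}, but for a typical function the number of neurons grows with the dimension. One would like to know for which functions it does not. Barron \cite{bar} gave a sufficient condition in terms of the Fourier transform. Thom \cite{th} proved that boundedly many neurons always suffice if the error is only required to be invisible to small networks; such an error can still have full norm. Szegedy \cite{sz} characterized uniform approximation by bounded networks whose weights are bounded in $\ell^1$, a setting that excludes the majority function. On the other side, communication complexity has long been a source of lower bounds, see for example \cite{ni}: a function of few neurons can be evaluated with little communication, however the variables are divided between two players. In this note we prove a converse, with polynomial bounds that are independent of the dimension.

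\vspace{0.2cm}

Let $X$ be the solid hypercube $W_n=[-1,1]^n$ or its vertex set $V_n=\{-1,1\}^n$, with the uniform probability measure. We write $\|\cdot\|$ for the $L^2$-norm. All maps are measurable, $C$ and the constants in $O(\cdot)$ are absolute, $c,D\geq1$ are integers, and $0<\eta\le 1/2$. Put $\beta(z)=\max(-1,\min(1,z))$ and fix $q\geq1$. We consider two kinds of neurons,
$$x\mapsto\cos(\langle w,x\rangle+w_0)\qquad\text{and}\qquad x\mapsto\beta(\langle w,x\rangle+w_0).$$
The first kind is called \emph{periodic}. The second, in which we require $w\in[-q,q]^n$, is called \emph{rectified affine}, as in \cite{th}. A \emph{network of width $d$} is a composition
$$X\stackrel{\alpha}{\longrightarrow}W_d\stackrel{\Phi}{\longrightarrow}[-1,1],$$
where the components of $\alpha$ are neurons of one kind and $\Phi$ is $1$-Lipschitz in each variable. The map $\Phi$ stands for all later layers. Some regularity of $\Phi$ is needed, since one real number can encode a point of $V_n$. The constant $1$ is a normalization: an integer Lipschitz constant $K$ is absorbed by repeating each neuron $K$ times and averaging.

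We compare the width with two quantities that make no reference to networks. For $A\subset[n]$, a \emph{$c$-bit protocol} is a function of the form
$$f_A(x)=F\bigl(M_A(x_A),x_{A^c}\bigr)\in[-1,1],$$
where the message $M_A$ takes at most $2^c$ values. Let $\eps_c(f,A)$ be the $L^2$-distance from $f$ to the set of these functions, and set
$$\eps_c(f)=\bigl(\E_A\,\eps_c(f,A)^2\bigr)^{1/2},$$
where $A$ is a uniformly random subset of $[n]$. Let $\tau_D(f)$ be the $L^2$-distance from $f$ to the set of polynomials of degree at most $D$ that are affine in each variable, with the exception of at most $D$ variables. On $V_n$ the last condition is void. Both $\eps_c$ and $\tau_D$ are $1$-Lipschitz functions of $f$, and standard arguments show that both are small for narrow networks.

\begin{lemma}\label{easy}
Let $g$ be a network of width $d\geq 1$.
\begin{enumerate}
\item If $c\geq d\lceil2\log_2(2d/\eta)\rceil$, then $\eps_c(g,A)\le\eta$ for every $A\subset[n]$.
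\item If the neurons are rectified affine, then $\tau_D(g)\le\eta$ for some $D\le(d/\eta)^C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) It suffices to approximate each neuron within $2/\sqrt r$ using a message with $r\geq3$ values. For a periodic neuron, send $a=\langle w_A,x_A\rangle$ modulo $2\pi$, with accuracy $\pi/r$. A rectified affine neuron has the form $\beta(a+Z)$, where $Z$ depends on $x_{A^c}$. Divide $[-1,1]$ into $r$ equal intervals and send the one containing $\E_Z\beta(a+Z)$. The receiver substitutes a fixed $a'$ that gives the same message. The difference $\beta(a+Z)-\beta(a'+Z)$ has constant sign as a function of $Z$. So its $L^1$-norm is at most $2/r$, and its $L^2$-norm is at most $2/\sqrt r$.

(2) On $V_n$, let $x'$ arise from $x$ by flipping each coordinate independently with probability $1/(2D)$. By Peres' theorem \cite{pe}, any halfspace separates $x$ from $x'$ with probability $O(D^{-1/2})$. Since $\beta(z)=\frac12\int_{-1}^1\operatorname{sign}(z-y)\,dy$, the Fourier expansion gives
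$$\tau_D(g)^2\le\E\,(g(x)-g(x'))^2=O(d^2D^{-1/2}).$$

On $W_n$, write the neurons as $h_j(\langle v_j,x\rangle)$, with unit vectors $v_j$ and monotone functions $h_j$. Hyperplane sections of a unit cube have volume at most $\sqrt2$ by \cite{ball}, so $\langle v_j,x\rangle$ has density at most $1$. Averaging $h_j$ over intervals of length $2\lambda$ therefore makes it $1/\lambda$-Lipschitz and changes the neuron by at most $2\sqrt\lambda$ in $L^2$. Take $\lambda=(\eta/8d)^2$, and mollify the resulting function of $d$ variables at scale $\eta\lambda/(4d)$. We obtain $\tilde g(x)=G(\langle v_1,x\rangle,\dots,\langle v_d,x\rangle)$ with $\|g-\tilde g\|\le\eta/2$, where the first and second partial derivatives of $G$ are bounded by $K=(d/\eta)^{O(1)}$. With $a_i=\sum_j|v_{ji}|$ we have
$$|\partial_i\tilde g|\le Ka_i,\qquad|\partial_i^2\tilde g|\le Ka_i^2,\qquad\textstyle\sum_ia_i^2\le d^2.$$
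Let $\tilde g_\nu$ be the coefficients of $\tilde g$ in the orthonormal basis of products of Legendre polynomials. Legendre's equation gives $\sum_\nu\nu_i(\nu_i+1)\tilde g_\nu^2\le\|\partial_i\tilde g\|^2$, so the terms of degree above $D$ have squared norm at most $K^2d^2/D$. By Taylor's formula in $x_i$, the terms with $\nu_i\geq2$ have squared norm at most $K^2a_i^4$. If we omit the $D$ largest $a_i$, these bounds add up to at most $K^2d^4/D$. The claim follows.
\end{proof}

Our main result reverses the first part of the lemma. No symmetry, smoothness or algebraic structure is assumed, and the protocols for different sets $A$ may be unrelated.

\begin{theorem}\label{main}
For every $f\colon V_n\to[-1,1]$ there is a network $g$ of periodic neurons such that
\begin{enumerate}
\item $\|f-g\|\le\sqrt5\,\eps_c(f)+\eta$, and
\item $g$ has width at most $Cc^{14}\eta^{-23}$.
\end{enumerate}
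\end{theorem}

The parity function has $1$-bit protocols and high degree, so rectified affine neurons require both parameters.

\begin{theorem}\label{rect}
Let $X=W_n$ or $X=V_n$. For every $f\colon X\to[-1,1]$ there is a network $g$ of rectified affine neurons such that
\begin{enumerate}
\item $\|f-g\|\le2\eps_c(f)+\tau_D(f)+\eta$, and
\item $g$ has width at most $(cD/\eta)^C$.
\end{enumerate}
\end{theorem}

Following \cite{th}, we call a function \emph{$(d|r)$-representable} if it is computed by $r$ consecutive layers of at most $d$ rectified affine neurons, followed by one output neuron of the same kind. We can now say exactly when the weak approximation of \cite{th} can be replaced by approximation in norm.

\begin{corollary}\label{cor}
Let $\mathcal F$ be a set of functions $W_n\to[-1,1]$, where $n$ may vary. The following are equivalent.
\begin{enumerate}
\item For every $\eta$ there are $d,r$ such that each $f\in\mathcal F$ is within distance $\eta$ of a $(d|r)$-representable function, in $L^2$ or equivalently in $L^1$.
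\item $\eps_c(f)\to0$ and $\tau_D(f)\to0$ as $c,D\to\infty$, uniformly on $\mathcal F$.
\end{enumerate}
\end{corollary}

The closest relatives of Theorem \ref{main} known to us assert that linear sketches are nearly optimal. Li, Nguyen and Woodruff \cite{lnw} proved this for turnstile streams, and Hosseini, Lovett and Yaroslavtsev \cite{hly} for modular updates by many players. Kannan, Mossel, Sanyal and Yaroslavtsev \cite{kmsy} proved it for one-way protocols for $f(x\oplus y)$ with uniform inputs. In these results the function depends, by assumption, on the sum of the players' inputs. Here the additive structure is part of the conclusion. In this respect Theorem \ref{main} is a robust analogue, for several sums, of Debreu's theorem \cite{de} that a preference order which is separable across all divisions of its variables is additive. Random divisions were used for lower bounds in \cite{ccm}.

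Note that $\Phi$ has to be nonlinear. The inner product modulo $2$ on $c$ coordinates has $\eps_c=0$. Across the natural division it is a Hadamard matrix, so a linear combination of periodic neurons needs at least a constant times $2^{c/2}$ terms to approximate it. Thus the polynomial bound cannot come from an expansion of $f$ into few product functions.

The proofs have two steps. We first split the variables into many random blocks, and show that $f$ is nearly determined by one short message from each block. We then replace each message by a few neurons. For the second step we need that $f$, seen from one block, is a mixture of functions made from very few neurons. This is easy if $f$ has low degree, and it takes most of the work in general. The first step uses an energy increment, as in \cite{th}. Both steps use the method of conditioning on random samples, see \cite{mo,rt}.

\vspace{0.2cm}

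We write $\mathrm I(\cdot:\cdot\mid\cdot)$ for conditional mutual information, with natural logarithms. We use the chain rule and Pinsker's inequality, which says that relative entropy is at least half the squared $\ell^1$-distance. In the next lemma it is essential that the error of the protocols is not multiplied by the number of blocks.

\begin{lemma}\label{blocks}
Let $m$ be even, $0<\gamma<1$, and let $f$ be a $[-1,1]$-valued function on a product $\Omega_1\times\dots\times\Omega_m$ of probability spaces. For each $U\subset[m]$ of size $m/2$, let $f_U$ be a $c$-bit protocol with message $M_U(x_U)$. Then there are maps $Z_b$ on $\Omega_b$, each with at most $2^{9c^2/\gamma^3}$ values, such that
$$\bigl\|f-\E[f\mid Z_1,\dots,Z_m]\bigr\|^2\le4\,\E_U\|f-f_U\|^2+2m\gamma.$$
\end{lemma}

\begin{proof}
We choose the $Z_b$ in order. Let $P_b$ be the conditional expectation given $Z_b(x_b)$ and all $x_a$ with $a\neq b$. Put $P_{<b}=P_1\cdots P_{b-1}$ and $\Delta_b=(1-P_b)P_{<b}$. The $\Delta_b$ are mutually orthogonal projections with sum $1-P_1\cdots P_m$.

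Let $T=\lceil8c/\gamma^2\rceil$. Start with a constant map $Z_b$. As long as $\|P_bP_{<b}f\|^2$ can be increased by more than $\gamma$ by adjoining to $Z_b$ a map on $\Omega_b$ with at most $2^{Tc}$ values, do so. This happens at most $1/\gamma$ times, which gives the stated number of values.

Fix $U,U'$ of size $m/2$ with $U\cap U'=\{b\}$. For values $z$ and $z'$ of the variables in $U\setminus\{b\}$ and $U'\setminus\{b\}$, consider the random variables $M_z=M_U(z,\cdot)$ and $M'_{z'}=M_{U'}(z',\cdot)$ on $\Omega_b$. For all $z_1,\dots,z_T,z'$, the chain rule gives
$$\sum_{j=0}^{T-1}\mathrm I\bigl(M_{z_{j+1}}:M'_{z'}\mid Z_b,M_{z_1},\dots,M_{z_j}\bigr)\le c.$$
Averaging over independent choices, we find a map $Z^+=(Z_b,M_{z_1},\dots,M_{z_j})$ with
$$\E_{z,z'}\,\mathrm I(M_z:M'_{z'}\mid Z^+)\le c/T,$$
where $z$ and $z'$ are independent. Define $P^+$ from $Z^+$ as $P_b$ was defined from $Z_b$. Let $v,v_1,v_2$ be the images of $f,f_U,f_{U'}$ under the projection $(1-P^+)P_{<b}$.

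We claim that $\langle v_1,v_2\rangle=\langle v_1,f_{U'}\rangle\le\gamma/2$. Indeed, $P_{<b}f_U(x)$ is the mean of $f_U(\tilde x)$, where $\tilde x$ is obtained by resampling each $x_a$ with $a<b$ independently within its fibre of $Z_a$. Fix $x_a$ and $\tilde x_a$ for all $a\neq b$. Then $f_U(\tilde x)$ is a function of $M_z(x_b)$ and $f_{U'}(x)$ is a function of $M'_{z'}(x_b)$, where $z=\tilde x_{U\setminus\{b\}}$ and $z'=x_{U'\setminus\{b\}}$. The remaining integral over $x_b$ is the expected covariance of these two functions given $Z^+$. By Pinsker's inequality it is at most $(2\,\mathrm I(M_z:M'_{z'}\mid Z^+))^{1/2}$. Since $z$ and $z'$ belong to disjoint sets of factors, they are independent. Hence $\langle v_1,v_2\rangle\le(2c/T)^{1/2}\le\gamma/2$.

Expanding $\|v-v_1-v_2\|^2\geq0$ now gives
$$\|v\|^2\le\|v-v_1\|^2+\|v-v_2\|^2+\gamma.$$
The choice of $Z_b$ ensures that $\|\Delta_bf\|^2\le\|v\|^2+\gamma$. As $1-P^+\le1-P_b$, we get
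$$\|\Delta_bf\|^2\le\|\Delta_b(f-f_U)\|^2+\|\Delta_b(f-f_{U'})\|^2+2\gamma.$$
Average over all pairs with $U\cap U'=\{b\}$. Each of $U,U'$ is then uniform among the sets containing $b$, and these are half of all sets of size $m/2$. Thus $\|\Delta_bf\|^2\le4\,\E_U\|\Delta_b(f-f_U)\|^2+2\gamma$, and it remains to sum over $b$.
\end{proof}

Given functions $\xi_1,\dots,\xi_d\colon\Omega\to[-1,1]$, we enlarge $\Omega$ by independent thresholds $y_j$, uniform in $[-1,1]$. We call $B_j=\operatorname{sign}(\xi_j-y_j)$ the \emph{signal} of $\xi_j$. Given a point of $\Omega$, the signals are independent and have means $\xi_j$.

\begin{lemma}\label{select}
Let $Z$ be a map with at most $2^{c'}$ values on a probability space $\Omega$, where $c'\geq1$, and let $\mathcal N$ be a set of functions $\Omega\to[-1,1]$. Let $\psi_a\colon\Omega\to\mathbb C$ be finitely many functions, with weights $\lambda_a\geq0$. Suppose that each $\psi_a$ is within $L^2$-distance $t>0$ of a linear combination of elements of $\mathcal N$ whose coefficients have $\ell^1$-norm at most $K$. Then there is a list of at most $2c'K^2/t^2$ elements of $\mathcal N$ such that
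$$\sum_a\lambda_a\|(R-Q)\psi_a\|^2\le4t^2\sum_a\lambda_a.$$
Here $Q$ is the conditional expectation given their signals, and $R$ is the conditional expectation given their signals and $Z$.
\end{lemma}

\begin{proof}
We may assume that $\sum_a\lambda_a=1$. Choose $a$ with probability $\lambda_a$. Then choose $\xi\in\mathcal N$ with probability proportional to the modulus of its coefficient in the approximation of $\psi_a$, or arbitrarily if all coefficients vanish. For any list, $R-Q$ is a projection, so the left hand side is at most $2t^2+2K^2\,\E_\xi\|(R-Q)\xi\|^2$.

Let $T=\lceil2c'K^2/t^2\rceil$ and let $\xi_1,\dots,\xi_T$ be independent copies of $\xi$. Denote by $Q^{(j)},R^{(j)}$ the operators for the list $\xi_1,\dots,\xi_j$. For every outcome of the copies, Pinsker's inequality and the chain rule give
$$\sum_{j=0}^{T-1}\|(R^{(j)}-Q^{(j)})\xi_{j+1}\|^2\le2\sum_{j=0}^{T-1}\mathrm I(B_{j+1}:Z\mid B_1,\dots,B_j)\le2c'.$$
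Hence some list of length $j<T$ satisfies $\E_\xi\|(R-Q)\xi\|^2\le2c'/T\le t^2/K^2$.
\end{proof}

The following construction is common to both theorems. Fix $c$-bit protocols $f_A$ and put $\eps^2=\E_A\|f-f_A\|^2$. We may assume that $f_A=\E[f\mid M_A,x_{A^c}]$, so that $\eps\le1$, and that $\eps\le\eps_c(f)+\eta$. Let $m$ be even, and put each coordinate independently into one of $m$ blocks, uniformly at random. The union of $m/2$ prescribed blocks is a uniformly random subset of $[n]$. For each partition, Lemma \ref{blocks} with $\gamma=\eta^2/(2m)$ gives maps $Z_b$ with at most $2^{c'}$ values, where
\begin{equation}\label{eq:blocks}
c'=O(c^2m^3\eta^{-6}),\qquad\E\|f-Pf\|^2\le4\eps^2+\eta^2.
\end{equation}
Here $P$ is the conditional expectation given all $Z_b$, and the mean is over the partition.

Suppose that a list of functions has been chosen on each block. Let $Q_b\le R_b$ be the projections of Lemma \ref{select}, acting on the variables and thresholds of block $b$, and put $Q=\prod_bQ_b$ and $R=\prod_bR_b$. All these projections commute. So for any set of blocks, or of disjoint groups of blocks,
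\begin{equation}\label{eq:union}
\prod_bR_b-\prod_bQ_b\le\sum_b(R_b-Q_b).
\end{equation}
Let $\xi_1,\dots,\xi_d$ be all the chosen functions. Then $Qf$ is a $[-1,1]$-valued function of their signals. Its mean over the thresholds is $g=\Phi(\xi_1,\dots,\xi_d)$, where $\Phi\colon W_d\to[-1,1]$ is affine in each variable, and hence $1$-Lipschitz in each variable. We have $\|f-g\|^2\le\|f-Qf\|^2=\|f-Rf\|^2+\|(R-Q)f\|^2$. Therefore, for every $s\in L^2(X)$,
\begin{equation}\label{eq:error}
\|f-g\|^2\le\|f-Pf\|^2+\bigl(\|f-s\|+\|(R-Q)s\|\bigr)^2.
\end{equation}
Finally, a real affine function $\ell$ with $\|\ell\|\le1$ satisfies $\E\ell^4\le3$ on either hypercube. Since $|z-\beta(z)|$ and $|z-\sin z|$ are at most $z^2$, we have for $t>0$
\begin{equation}\label{eq:linear}
\|\ell-\beta(t\ell)/t\|\le2t,\qquad\|\ell-\sin(t\ell)/t\|\le2t.
\end{equation}

\begin{proof}[Proof of Theorem \ref{rect}]
Let $s$ be a polynomial that attains $\tau_D(f)$. It is an orthogonal projection of $f$, so $\|s\|\le1$. Take $m=2\lceil D^2/\eta^2\rceil$ and $t=\eta/\sqrt m$. Expand $s$ into products of Legendre polynomials, or into monomials if $X=V_n$. Let $s'$ be obtained by deleting the terms that involve two variables from one block. Then $\E\|s-s'\|^2\le D^2/m\le\eta^2$.

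For a block $b$, let $s'=\sum_a\sqrt{\lambda_a}\,\psi_a\otimes\chi_a$ be a real singular value decomposition between $b$ and the other variables. Then $\sum_a\lambda_a\le1$ and
$$\|(R_b-Q_b)s'\|^2=\sum_a\lambda_a\|(R_b-Q_b)\psi_a\|^2.$$
Each $\psi_a$ is the sum of an affine function $\ell$ with $\|\ell\|\le1$ and, if $X=W_n$, a combination of the functions $p_k(x_i)$ with $2\le k\le D$ and $x_i$ exceptional. Here $p_k$ is the Legendre polynomial with supremum norm $1$. Since $\|p_k\|^2=1/(2k+1)$, the coefficients of this combination have $\ell^1$-norm at most $2D^3$. The weights of $\ell$ have modulus at most $\sqrt3$, so $\beta(t\ell/2)$ is a rectified affine neuron.

By \eqref{eq:linear}, Lemma \ref{select} applies with $K=2/t+2D^3$, where $\mathcal N$ consists of the rectified affine neurons on the block and the functions $p_k(x_i)$. It gives $\|(R_b-Q_b)s'\|^2\le4t^2$. By \eqref{eq:union} we get $\|(R-Q)s\|\le\|s-s'\|+2\eta$. Now \eqref{eq:blocks} and \eqref{eq:error} show that for some partition
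$$\|f-g\|\le2\eps+\tau_D(f)+4\eta.$$
We have used at most $2mc'K^2/t^2\le(cD/\eta)^{O(1)}$ functions. Each $p_k(x_i)$ is a $D^2$-Lipschitz function of the neuron $\beta(x_i)$, so it can be replaced by $D^2$ copies of that neuron. It remains to replace $\eta$ by $\eta/6$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
A $(d|r)$-representable function depends on its first layer with a Lipschitz constant bounded in terms of $d,r,q$. It is therefore a network of bounded width, and Lemma \ref{easy} shows that (1) implies (2).

Conversely, (2) and Theorem \ref{rect} give approximations $\Phi\circ\alpha$ of some fixed width $d$. The possible maps $\Phi$ form a compact subset of $C(W_d)$, so it suffices to approximate finitely many of them uniformly. By \cite{cy}, the functions $\beta(\ell)$ with $\ell$ affine span a dense subspace of $C(W_d)$, and hence so do the functions $\max(\ell,0)$. For large $K$ we have $\max(\ell,0)=K\beta(\ell/K-1)+K$ on $W_d$, and the weights of this neuron lie in $[-q,q]$. Large outer coefficients are obtained by repeating neurons, and a final application of $\beta$ can only decrease the error. This proves (1) with $r=2$.
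\end{proof}

\vspace{0.2cm}

For Theorem \ref{main} we need a substitute for the polynomial $s$. From now on $X=V_n$, and we identify the complex space $L^2(V_n)$ with $(\mathbb C^2)^{\otimes n}$. For a unit vector $u\in\mathbb C^2$, put $N_u=1-uu^*$. For unit vectors $u,v$ and $\gamma=1-|\langle u,v\rangle|^2$, the operator $N_u-N_v$ has norm $\sqrt\gamma$. Hence
\begin{equation}\label{eq:centre}
N_v\le2N_u+2\gamma.
\end{equation}
For a product $u=u_1\otimes\dots\otimes u_n$ of unit vectors, let $N_u$ be the sum of the $N_{u_i}$, each acting on its own factor. The main example is $e_w(x)=e^{\mathrm i\langle w,x\rangle}$ with $w\in\mathbb R^n$. The functions $e_w\prod_{i\in S}x_i$ form an orthonormal eigenbasis of $N_{e_w}$, with eigenvalues $|S|$.

Let $\Pi_1$ be the projection onto the symmetric tensors in $\mathbb C^2\otimes\mathbb C^2$, and let $\Pi=\Pi_1^{\otimes n}$ act on $L^2(V_n)\otimes L^2(V_n)$. For positive operators $\rho,\sigma$ on $L^2(V_n)$, set
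$$[\rho,\sigma]=\tr\bigl(\Pi(\rho\otimes\sigma)\bigr)=\E_A\tr(\rho_A\sigma_A),\qquad\rho\wedge\sigma=\tr_2\bigl(\Pi(\rho\otimes\sigma)\Pi\bigr).$$
Here $\rho_A$ is the partial trace over the coordinates outside $A$, and $\tr_2$ is the partial trace over the second copy. The second formula for $[\rho,\sigma]$ shows that this form satisfies the Cauchy--Schwarz inequality. If $\rho$ and $\sigma$ have trace at most $1$, then so does $\rho\wedge\sigma$, and
\begin{equation}\label{eq:cube}
[\rho\wedge\sigma,\sigma]\geq[\rho,\sigma]^3.
\end{equation}
To see this, diagonalize $\sigma=\sum_a\lambda_av_av_a^*$ and put $\Pi_{ba}=(1\otimes v_b^*)\Pi(1\otimes v_a)$. The operator $\bar\sigma=\sum_a\lambda_a\Pi_{aa}$ is positive and satisfies $[\rho,\sigma]=\tr(\rho\bar\sigma)$ for all $\rho$. By the Cauchy--Schwarz inequality,
$$\rho\wedge\sigma=\sum_{a,b}\lambda_a\Pi_{ba}\rho\Pi_{ba}^*\geq\sum_a\lambda_a\Pi_{aa}\rho\Pi_{aa}\geq\bar\sigma\rho\bar\sigma.$$
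Thus $[\rho\wedge\sigma,\sigma]\geq\tr(\rho\bar\sigma^3)\geq\tr(\rho\bar\sigma)^3$, by H\"older's inequality.

For a unit vector $f$, the number $[ff^*,ff^*]$ is the acceptance probability of the product test of Harrow and Montanaro \cite{hm}. It is also the fourth power of the swap norm of Bhangale, Khot, Liu and Minzer \cite{bklm}. They proved that a bounded function with large swap norm correlates with a product function times a function of low degree. Their bounds are at least exponential, which is too weak for us, so we prove the version we need in the next two lemmas. Induction on the coordinates was used for the product test in \cite{sw}; see \cite{bjw} for the optimal analysis of that test.

\begin{lemma}\label{induction}
For all positive operators $\rho,\sigma$ we have
$$[\sigma\wedge\sigma,\rho]\le(\tr\sigma)^2\max_u\tr\bigl(\rho\,(4/5)^{N_u}\bigr),$$
where $u$ runs over the products of unit vectors.
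\end{lemma}

\begin{proof}
On $(\mathbb C^2)^{\otimes3}$, let $S_{12}$ and $S_{13}$ be the copies of $\Pi_1$ on the indicated factors, and put $\Gamma=S_{12}S_{13}S_{12}$. The left hand side equals $\tr(\Gamma^{\otimes n}(\sigma\otimes\sigma\otimes\rho))$. We use induction on $n$, the case $n=0$ being trivial.

Put $\kappa=4/5$. Let $u,u^\perp$ be orthonormal eigenvectors of $\sigma_{\{1\}}$, with eigenvalues $\lambda\geq\lambda'$. Let $z=u+\sqrt\kappa\,\zeta u^\perp$, where $\zeta$ is a standard complex Gaussian. The operator $\Lambda=\E(zz^*\otimes zz^*)$ is supported on the symmetric tensors. It has the eigenvalues $1,2\kappa,2\kappa^2$ on those with $0,1,2$ factors $u^\perp$. We claim that
$$\Gamma\le\Lambda\otimes\kappa^{N_u}.$$
Both sides are supported on the range of $S_{12}$ and preserve the total number of factors $u^\perp$. If this number is $0$, $2$ or $3$, then the right hand side acts on that range as $1$, $2\kappa^2$ or $2\kappa^3$. These numbers are at least $1$, while $\Gamma\le1$. If the number is $1$, use the basis $(u^\perp\otimes u+u\otimes u^\perp)\otimes u/\sqrt2$, $u\otimes u\otimes u^\perp$. The claim becomes
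$$\begin{pmatrix}3/4&1/\sqrt8\\1/\sqrt8&1/2\end{pmatrix}\le\begin{pmatrix}8/5&0\\0&4/5\end{pmatrix},$$
which holds because $\frac{17}{20}\cdot\frac3{10}\geq\frac18$.

Put $\sigma_z=(z^*\otimes1)\sigma(z\otimes1)$, and let $\rho'$ be the partial trace of $(\kappa^{N_u}\otimes1)\rho$ over the first coordinate. Both are positive. The claim and the induction hypothesis give
$$[\sigma\wedge\sigma,\rho]\le\E\,[\sigma_z\wedge\sigma_z,\rho']\le\E(\tr\sigma_z)^2\cdot\max_{u'}\tr\bigl(\rho\,\kappa^{N_{u\otimes u'}}\bigr).$$
Finally $\E(\tr\sigma_z)^2=\lambda^2+\frac85\lambda\lambda'+\frac{32}{25}\lambda'^2\le(\lambda+\lambda')^2$, since $\lambda\geq\lambda'$.
\end{proof}

\begin{lemma}\label{inverse}
If $|f|\le1$ and $\|h\|\le1$, then there is $w\in\mathbb R^n$ with
$$\langle h,(21/22)^{N_{e_w}}h\rangle\geq[hh^*,ff^*]^{18}.$$
\end{lemma}

\begin{proof}
Put $\delta=[hh^*,ff^*]$ and $\sigma=hh^*\wedge ff^*$. By \eqref{eq:cube} we have $[\sigma,ff^*]\geq\delta^3$. The Cauchy--Schwarz inequality gives $[\sigma,\sigma]\geq\delta^6$, and \eqref{eq:cube} gives $[\sigma\wedge\sigma,\sigma]\geq\delta^{18}$. Lemma \ref{induction} now provides $u$ with $\tr(\sigma(4/5)^{N_u})\geq\delta^{18}$. On one coordinate, $\Pi_1((4/5)^{N_{u_i}}\otimes1)\Pi_1$ has the eigenvalues $1,9/10,4/5$ on the symmetric tensors with $0,1,2$ factors $u_i^\perp$. It is therefore at most $(9/10)^{N_{u_i}}\otimes(9/10)^{N_{u_i}}$, and so
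$$\delta^{18}\le\langle h,(9/10)^{N_u}h\rangle\,\langle f,(9/10)^{N_u}f\rangle.$$

Regard $u_i$ as a function on $\{-1,1\}$ and write $u_i=|u_i|v_i$ with $|v_i|=1$. Up to a scalar, $v_1\otimes\dots\otimes v_n$ is some $e_w$. Put $\gamma_i=1-|\langle u_i,v_i\rangle|^2=1-(\E|u_i|)^2$. Since $|f|\le1$, the projection $\bigotimes_{i\in A}u_iu_i^*$ maps $f$ to a vector of squared norm at most $\prod_{i\in A}(1-\gamma_i)$. Expanding $(9/10)^{N_u}=\bigotimes_i(\frac9{10}+\frac1{10}u_iu_i^*)$, we find that
$$\langle f,(9/10)^{N_u}f\rangle\le\prod_i(1-\gamma_i/10).$$
On the other hand, \eqref{eq:centre} gives
$$(9/10)^{N_{u_i}}\le1+\gamma_i/10-N_{v_i}/20\le(1+\gamma_i/10)\,(21/22)^{N_{v_i}}.$$
The lemma follows, because $(1-\gamma_i/10)(1+\gamma_i/10)\le1$.
\end{proof}

We return to the function $f$ and its protocols $f_A$, and put $L=c+\log(1/\eta)$.

\begin{lemma}\label{decomp}
There is a function $s=\frac1J\sum_{j=1}^Js_j$ with $\|f-s\|\le\eps+2\eta$, where $s_j$ is the product of some $e_{w_j}$ with a polynomial of degree at most $k$, and $\|s_j\|\le K_0$. Here $k=O(L)$ and $J,K_0\le e^{O(L)}$.
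\end{lemma}

\begin{proof}
Put $\delta=2^{-c}\eta^2$ and $K_0=2\delta^{-9}$, and let $k$ be minimal with $(21/22)^k\le\delta^{18}/2$. Let $\mathcal K$ be the convex hull of the functions $e_wp$ with $\deg p\le k$ and $\|p\|\le K_0$. It is compact and invariant under scalars of modulus one. Suppose that its distance from $f$ exceeds $\eps+\eta$. Then there is a unit vector $h$ with
$$1\geq|\langle h,f\rangle|>\eps+\eta+\max_{a\in\mathcal K}|\langle h,a\rangle|.$$
In particular $\E_A|\langle h,f_A\rangle|\geq\eta$. Write $f$ and $h$ as matrices $F$ and $H$ in orthonormal bases, with the rows belonging to $A$. Then $f_A$ corresponds to $\pi F$ for a projection $\pi$ of rank at most $2^c$, so that
$$|\langle h,f_A\rangle|^2=|\tr(\pi FH^*)|^2\le2^c\tr(F^*FH^*H)=2^c\tr\bigl((ff^*)_{A^c}(hh^*)_{A^c}\bigr).$$
Hence $[hh^*,ff^*]\geq\delta$. By Lemma \ref{inverse}, there is $w$ such that the projection of $h$ onto $\{e_wp:\deg p\le k\}$ has squared norm at least $\delta^{18}/2$. This gives $\max_{a\in\mathcal K}|\langle h,a\rangle|\geq1$, a contradiction.

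So some convex combination of the functions $e_wp$ is within $\eps+\eta$ of $f$. As in Maurey's argument, see \cite{bar}, the average of $J=\lceil K_0^2/\eta^2\rceil$ independent samples from this combination has expected squared distance at most $\eta^2$ from it.
\end{proof}

The function $s$ is a sum of exponentially many large terms, and these may cancel. Lemma \ref{select} needs a mixture with nonnegative weights of bounded total mass. We obtain one by using half of the variables to estimate the frequency $w_j$, in the spirit of the quantum de Finetti theorems in which part of a system is measured \cite{bh}. For $Y\subset[n]$, let $N_l^Y$ be the sum of those terms of $N_{e_{w_l}}$ that belong to coordinates in $Y$.

\begin{lemma}\label{mixture}
For every $Y\subset[n]$ there are $\varphi_1,\dots,\varphi_J\in L^2(V_n)$ such that
\begin{enumerate}
\item $\sum_l\|(S\otimes1)\varphi_l\|^2=\|(S\otimes1)s\|^2$ for every linear map $S$ from $L^2(\{-1,1\}^Y)$ to a Hilbert space, and
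\item $\E_Y\sum_l\langle\varphi_l,(65/64)^{N_l^Y}\varphi_l\rangle\le3^kJK_0^2$, where $Y$ is uniformly random.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta$ be uniform in $[0,\pi)^{Y^c}$. On one coordinate we have $2\,\E\,e_{\theta_i}e_{\theta_i}^*=1$. Let $l(\theta)$ be the first index $l$ that maximizes $\sum_{i\notin Y}\cos2(\theta_i-w_{li})$. The operators
$$G_l=2^{|Y^c|}\,\E_\theta\,\mathbf 1_{\{l(\theta)=l\}}\,e_\theta e_\theta^*$$
act on the coordinates outside $Y$, are positive, and add up to $1$. Hence the vectors $\varphi_l=G_l^{1/2}s$ satisfy (1).

Fix $j$ and $l$, and put
$$\gamma_i=\sin^2(w_{ji}-w_{li}),\qquad H_i=\cos2(\theta_i-w_{ji})-\cos2(\theta_i-w_{li}).$$
If $l(\theta)=l$, then $\sum_{i\notin Y}H_i\le0$. Therefore
$$G_l\le\bigotimes_{i\notin Y}O_i,\qquad O_i=2\,\E\,\exp(-H_i/16)\,e_{\theta_i}e_{\theta_i}^*.$$
We estimate $O_i$ in terms of $u=e_{w_{ji}}$. We have $|H_i|\le2\sqrt{\gamma_i}$ and $2|\langle u,e_{\theta_i}\rangle|^2=1+\cos2(\theta_i-w_{ji})$. So the operator $\hat H=2\,\E\,H_i\,e_{\theta_i}e_{\theta_i}^*$ has norm at most $2\sqrt{\gamma_i}$ and trace zero, and $\langle u,\hat Hu\rangle=\gamma_i$. For a unit vector $v$ with $\|N_uv\|=y$, it follows that $\langle v,\hat Hv\rangle\geq\gamma_i-2y^2-4y\sqrt{\gamma_i}$. Using $e^{-a}\le1-a+a^2$ for $|a|\le1$ and $y\sqrt{\gamma_i}/4\le y^2+\gamma_i/64$, we get
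$$\langle v,O_iv\rangle\le1-\frac{\langle v,\hat Hv\rangle}{16}+\frac{\gamma_i}{64}\le1-\frac{\gamma_i}{32}+\frac98y^2\le\Bigl(1-\frac{\gamma_i}{32}\Bigr)(1+2y^2).$$
Thus $O_i\le(1-\gamma_i/32)\,3^{N_u}$. For $i\in Y$, with $u=e_{w_{ji}}$ and $u'=e_{w_{li}}$, inequality \eqref{eq:centre} gives $(65/64)^{N_{u'}}\le(1+\gamma_i/32)\,3^{N_u}$. Together,
$$(65/64)^{N_l^Y}\otimes G_l\le\prod_{i\in Y}\Bigl(1+\frac{\gamma_i}{32}\Bigr)\prod_{i\notin Y}\Bigl(1-\frac{\gamma_i}{32}\Bigr)\cdot3^{N_{e_{w_j}}}.$$
The scalar factor has mean exactly $1$ over $Y$. So the positive operator $O=\E_Y\sum_l(65/64)^{N_l^Y}\otimes G_l$ satisfies $\langle s_j,Os_j\rangle\le3^kJK_0^2$ for every $j$. By convexity the same bound holds for $\langle s,Os\rangle$, which is (2).
\end{proof}

It remains to separate the variables of each monomial by a random partition. This device is also used, together with projections on the blocks, to test product states in \cite{bhn}.

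\begin{proof}[Proof of Theorem \ref{main}]
Let $s$ be given by Lemma \ref{decomp}, and note that $\|s\|\le3$. Choose an integer $k'=O(L)$ with $(65/64)^{k'}\geq3^kJK_0^2/\eta^2$. Carry out the common construction with $m=2\lceil k'^2/\eta^2\rceil$ blocks, and put $t=\eta/\sqrt m$. Let $Y$ be the union of the first $m/2$ blocks, and let $R^Y,Q^Y$ be the products of the $R_b$ and of the $Q_b$ over these blocks.

Take the $\varphi_l$ of Lemma \ref{mixture}. In the variables of $Y$, expand $\varphi_l$ in the basis $e_{w_l}\prod_{i\in S}x_i$, where $S\subset Y$ and $w_l$ is restricted to $Y$. Let $\varphi_l'$ be obtained by deleting the terms for which $S$ meets some block twice. By the choice of $k'$, the terms with $|S|>k'$ have expected total squared norm at most $\eta^2$. Given $Y$, a term with $|S|\le k'$ is deleted with probability at most $k'^2/m\le\eta^2/2$. Since $\sum_l\|\varphi_l\|^2=\|s\|^2\le9$, we obtain
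$$\E\sum_l\|\varphi_l-\varphi_l'\|^2\le6\eta^2.$$

Fix a block $b$ in $Y$, and take the singular value decomposition of each $\varphi_l'$ between $b$ and the other variables. This gives unit vectors $\psi_a$ and weights $\lambda_a\geq0$ with $\sum_a\lambda_a\le9$ such that, for any list of functions on the block,
$$\sum_l\|(R_b-Q_b)\varphi_l'\|^2=\sum_a\lambda_a\|(R_b-Q_b)\psi_a\|^2.$$
Each $\psi_a$ has the form $e_w\cdot(\ell_1+\mathrm i\ell_2)$, with real affine functions $\ell_1,\ell_2$ of norm at most $1$. By \eqref{eq:linear}, it is within distance $t$ of
$$\frac4t\,e_w\cdot\bigl(\sin(t\ell_1/4)+\mathrm i\sin(t\ell_2/4)\bigr).$$
This is a combination of eight periodic neurons with coefficients of modulus $2/t$. Lemma \ref{select} with $K=16/t$ therefore provides $O(c'/t^4)$ periodic neurons on the block for which the sum above is at most $36t^2$. We do this for every block in $Y$. By Lemma \ref{mixture}(1) and \eqref{eq:union},
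$$\E\|(R^Y-Q^Y)s\|^2=\E\sum_l\|(R^Y-Q^Y)\varphi_l\|^2\le2\cdot6\eta^2+2\cdot\frac m2\cdot36t^2=48\eta^2.$$

The complement of $Y$ is also uniformly distributed, and we choose the neurons on its blocks in the same way. Applying \eqref{eq:union} to the two halves gives $\E\|(R-Q)s\|^2\le(10\eta)^2$. Now \eqref{eq:blocks}, \eqref{eq:error} and Lemma \ref{decomp} yield
$$\E\|f-g\|^2\le(2\eps+\eta)^2+(\eps+12\eta)^2\le(\sqrt5\,\eps+13\eta)^2.$$
So for some partition $\|f-g\|\le\sqrt5\,\eps_c(f)+16\eta$. The number of neurons is
$$O(mc'/t^4)=O(c^2m^6\eta^{-10})=O(L^{14}\eta^{-22})=O(c^{14}\eta^{-23}).$$
Replacing $\eta$ by $\eta/16$ completes the proof.
\end{proof}

\vspace{0.2cm}

Theorem \ref{main} has a consequence for streaming. Suppose that an algorithm with $c$ bits of memory reads the coordinates of a uniform $x\in V_n$ once, in random order, and returns $f(x)$ with root mean square error $\eps$. Its state after a binomially distributed number of steps is a message, so $\eps_c(f)\le\eps$. Now round the weights in Theorem \ref{main} to multiples of $2\pi/p$, where $p=\lceil\pi nd/\eta\rceil$ and $d$ is the width. We find that $f$ is within $\sqrt5\,\eps+2\eta$ of a function of $\mathrm{poly}(c/\eta)$ integer linear forms modulo $p$. Thus, on uniform inputs, every such algorithm can be replaced by a linear sketch.

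The exponent $14$ is unlikely to be optimal, but it cannot be lowered below $2$. Let $f$ return the entry of a table of $2^k$ bits that is addressed by $k$ further bits. With probability at least $1-\eta^2$, the first player holds at least $k/2-\sqrt k/\eta$ address bits. She sends them, together with those of her table entries that are compatible with them. For fixed $\eta$ this gives $\eps_c(f)\le\eta$ with $c=2^{k/2+o(k)}$. If instead she holds exactly the table and sends a message $M$ of $c_1$ bits, then Pinsker's inequality and the independence of the entries $x_a$ give $\sum_a\|\E[x_a\mid M]\|^2\le2c_1$. The squared error is then at least $1-2^{1-k}c_1$. By Lemma \ref{easy}, every network within distance $1/2$ of $f$ has width at least $2^{k-o(k)}=c^{2-o(1)}$. We do not know the correct exponent. Nor do we know whether Theorem \ref{main} extends to arbitrary product spaces, with neurons of the form $\cos(\sum_i\theta_i(x_i))$.

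\end{document}
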